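# On the Representation of Correlated Poisson Processes by Quasi-Reversible Markovian Arrival Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exponential random variables can be correlated by giving them phase type representations with redundant phases. We ask what redundant phases achieve for whole Poisson processes. A Markov chain with $n$ phases generates two streams, each exactly Poisson, with fixed rates $\lambda_1,\lambda_2$, and we study the long-run correlation coefficient of the two counts. Among quasi-reversible representations, the extreme coefficients are at distance $(\tfrac12+o(1))(2\pi\kappa_\pm/(3n))^{2/3}$ from $\pm1$, where $\kappa_\pm=\sqrt{\lambda_1/\lambda_2}+\sqrt{\lambda_2/\lambda_1}\mp2$. Explicit sparse representations attain this constant asymptotically. Without quasi-reversibility we prove only a lower bound of order $1/n$ on the distance, for $\kappa_\pm>0$. We also show that every positive definite correlation matrix is the long-run correlation matrix of Poisson streams with prescribed rates generated by one finite chain.

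## 1 Introduction

*Phase type distributions* (PHDs) and *Markovian arrival processes* (MAPs) bring dependence into a stochastic model while keeping it a Markov chain. To isolate the effect of the dependence, the marginals should stay fixed. For two exponential variables this is done in [4, 5, 13]. Each variable is represented with more phases than it needs, and the redundant phases carry the correlation. A central question of Buchholz [5] is how many phases a given coefficient requires.

Often the dependent objects are entire streams, such as the failures of two components or the arrivals and service opportunities of a queue. A common shock keeps both streams Poisson, but it gives only coefficients between $0$ and $\sqrt{\lambda_{\min}/\lambda_{\max}}$. Modulating the two rates by an external environment allows negative correlation, but destroys the Poisson marginals. Using the pairs of [5] as the $k$th inter-event times of the two streams keeps the marginals, but the streams drift apart and an unbounded number of phases has to be stored.

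We therefore ask how strongly two exact Poisson processes can be correlated by a chain with $n$ phases. The two canonical forms used in [5] have counterparts for streams, and together these amount to quasi-reversibility. For this class we determine the first order asymptotics, including the constant, for all rates and both signs. For equal rates, the infimum of the long-run correlation coefficient is
$$-1+(2+o(1))\left(\frac{\pi}{3n}\right)^{2/3}.$$
Thus streams pass the limit $1-\pi^2/6$ that holds for two exponential variables. Whether representations outside the quasi-reversible class converge faster remains open.

Section 2 defines the model and Section 3 discusses earlier work. Section 4 assigns a real level to each phase, and Section 5 builds representations from prescribed levels. The main result is Theorem 4 in Section 6. More than two streams are treated in Section 7, and two examples follow in Section 8. All theorems are proved in the appendix.

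## 2 Basic Model

A marked MAP [12] of order $n$ has phases $1,\dots,n$ and finitely many transitions. Transition $e$ leads from phase $e^-$ to phase $e^+$, possibly the same one, at rate $q_e$. It carries marks $\chi_1(e),\chi_2(e)\in\{0,1\}$ and is *unmarked* if both are $0$. The phase process $X_t$ has an irreducible generator $\boldsymbol Q$ and starts in its stationary vector $\boldsymbol\phi$. We call $\nu_e=\boldsymbol\phi(e^-)q_e$ the *flow* of $e$.

Stream $k$ consists of the transitions with $\chi_k=1$. Their rates form a matrix $\boldsymbol D_k$, and $N_k(t)$ counts them in $(0,t]$. The model is a *Poisson pair* if $N_1$ and $N_2$, taken separately, are Poisson processes with rates $\lambda_1,\lambda_2>0$. Its long-run coefficient of correlation is
$$\rho=\lim_{t\to\infty}\frac{\operatorname{Cov}(N_1(t),N_2(t))}{t\sqrt{\lambda_1\lambda_2}} .\tag{1}$$

In [5], a PHD $(\boldsymbol\pi,\boldsymbol D)$ in canonical form is exponential for one of two reasons. The second form satisfies $\boldsymbol D\mathbf 1=-\lambda\mathbf 1$, so the phase says nothing about the remaining time. The first form satisfies $\boldsymbol\pi\boldsymbol D=-\lambda\boldsymbol\pi$, so the phase says nothing about the elapsed time. Sequential composition uses one form of each kind. The corresponding conditions for streams are
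$$\boldsymbol D_1\mathbf 1=\lambda_1\mathbf 1\qquad\text{and}\qquad\boldsymbol\phi\boldsymbol D_2=\lambda_2\boldsymbol\phi .\tag{2}$$
We call a model satisfying (2) a *quasi-reversible pair*, since these are the conditions for a quasi-reversible node with input $N_1$ and output $N_2$ [8, 14].

Such a model is a Poisson pair. Indeed, the density for $r$ events of stream $k$ that divide $[0,t]$ into intervals of lengths $t_0,\dots,t_r$ is
$$\boldsymbol\phi\, e^{(\boldsymbol Q-\boldsymbol D_k)t_0}\boldsymbol D_k\cdots\boldsymbol D_k\,e^{(\boldsymbol Q-\boldsymbol D_k)t_r}\mathbf 1=\lambda_k^re^{-\lambda_kt},$$
as one sees by multiplying from the right for $k=1$ and from the left for $k=2$.

It is essential that the two conditions differ. If both streams satisfy the first one, both $N_k(t)-\lambda_kt$ are martingales. Their covariance then comes from simultaneous events alone, as with a common shock. Time reversal gives the same conclusion for the second condition.

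For fixed rates, $\rho^{+(n)}$ and $\rho^{-(n)}$ denote the supremum and infimum of $\rho$ over all quasi-reversible pairs of order at most $n$. To treat both together, we fix a sign $s=\pm1$ and put
$$a=\frac1{\sqrt{\lambda_1}},\qquad b=\frac s{\sqrt{\lambda_2}},\qquad v=\lambda_2b-\lambda_1a=\frac1b-\frac1a,$$
$$\kappa=\kappa_s=|(a-b)v|=\sqrt{\lambda_1/\lambda_2}+\sqrt{\lambda_2/\lambda_1}-2s .$$
We have $\kappa=0$ only for equal rates and $s=1$. In that case one phase with a doubly marked loop gives $\rho=1$.

## 3 Related Work

Bladt and Nielsen [4] construct bivariate exponential PHDs whose correlation approaches either extreme. He, Zhang and Vera [13] prove that this construction is optimal in a class defined by row and column sum conditions. Buchholz [5] improves on it outside that class. He also builds MAPs with exponential marginal distribution, but their intervals are autocorrelated, so they are not Poisson processes.

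Negative correlation between Poisson processes was considered by Griffiths, Milne and Wood [11]. The backward simulation method, described by Chiu, Jackson and Kreinin [9], reaches the extreme correlation at a fixed horizon. It couples the two final counts and then places the events uniformly. Since it uses a deterministic horizon and unbounded counts, it does not give a MAP of finite order. Poisson outputs of queues go back to Burke [6] and underlie the theory of product form networks [8, 14]. We know of no earlier result on the correlation that a given number of phases permits between two Poisson streams.

Several tools below are borrowed. Bounding a variance through the jumps of a martingale is the method of Aldous and Shepp [1]. Adapting a grid to a density is the companding idea of quantization theory [3]. The profile $1+\cos x$ is the extremal function of the one-dimensional Nash inequality [7, 16]. Our test function for the lower bound is modeled on transport proofs of such inequalities [10].

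## 4 Levels of the Phases

The coefficient $\rho$ is close to $s$ when the variance of the centered process $aN_1(t)-bN_2(t)+vt$ grows slowly. The phase must then store the value of this process, up to a small error. The first theorem makes this precise.

**Theorem 1.** *For every Poisson pair there are real levels $y_1,\dots,y_n$, unique up to a common shift, such that the errors*
$$w_e=y_{e^+}-y_{e^-}-a\chi_1(e)+b\chi_2(e)$$
*satisfy*
$$\sum_{e:\,e^-=i}\nu_ew_e=v\boldsymbol\phi(i)\qquad(i=1,\dots,n).\tag{3}$$
*The limit (1) exists, and*
$$\sigma^2:=\sum_e\nu_ew_e^2=2(1-s\rho).\tag{4}$$
*If $\boldsymbol D_1\mathbf 1=\lambda_1\mathbf 1$, then also*
$$s\rho=1+a\sum_{e:\,\chi_1(e)=1}\nu_ew_e .\tag{5}$$

Ideally the level jumps by $a$ at events of stream 1, jumps by $-b$ at events of stream 2, and moves at speed $v$ in between. Finitely many levels can imitate this motion only with some noise, which gives a bound that does not need (2).

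**Theorem 2.** *Every Poisson pair of order $n$ satisfies*
$$1-s\rho\ \ge\ \frac{(\sqrt{\lambda_1}-s\sqrt{\lambda_2})^2}{2(\lambda_1+\lambda_2)\,n}.$$
*For equal rates, $\rho\ge-1+1/n$.*

## 5 Generation of Quasi-Reversible Pairs

We now prescribe the levels and compute the chain. Let $y_1<\dots<y_n$. We call $[y_i,y_{i+1}]$ the $i$th *gap* and denote its length by $d_i$.

For a phase $j$ and a real number $z$, define a nearest neighbor flow $\Phi_{j,z}$ as follows. On every gap that lies entirely between $y_j$ and $z$, put
$$\Phi_{j,z}(i,i+1)=\frac{|z-y_i|}{d_i},\qquad\Phi_{j,z}(i+1,i)=\frac{|z-y_{i+1}|}{d_i}.$$
All other entries are zero. Let $m(j,z)$ be the index of the last level met on the way from $y_j$ to $z$, end points included.

**Theorem 3.** *Let $\boldsymbol\phi$ be a positive probability vector and $\boldsymbol P$ a stochastic matrix. Put $c_j=\sum_m\boldsymbol P(j,m)(y_m-y_j)$. Assume that*
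$$\Phi=\lambda_2\sum_j\boldsymbol\phi(j)\Phi_{j,y_j+b}-\lambda_1\sum_{j,m}\boldsymbol\phi(j)\boldsymbol P(j,m)\Phi_{j,y_m}\tag{6}$$
*is positive in both directions on every gap. Take*

- *transitions of stream 1 from $j$ to $m$ with flow $\lambda_1\boldsymbol\phi(j)\boldsymbol P(j,m)$,*
- *transitions of stream 2 from $m(j,y_j+b)$ to $j$ with flow $\lambda_2\boldsymbol\phi(j)$,*
- *unmarked transitions with flows $\Phi$,*

*and obtain the rates by dividing each flow by the probability of its source. The result is a quasi-reversible pair with stationary vector $\boldsymbol\phi$ and*
$$s\rho=\frac1a\sum_j\boldsymbol\phi(j)c_j.\tag{7}$$

For fixed levels, both (6) and (7) are linear in the variables $\boldsymbol\phi(j)\boldsymbol P(j,m)$. Good pairs on a given grid can therefore be found by linear programming.

Weaker correlation needs no further phases. In any quasi-reversible pair, keep each mark of stream 1 with probability $\gamma$, and add loops of stream 1 with rate $(1-\gamma)\lambda_1$ in all phases. This preserves (2) and multiplies $\rho$ by $\gamma$.

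## 6 Positive and Negative Correlation

**Theorem 4.** *For all fixed rates $\lambda_1,\lambda_2>0$, the extreme coefficients of quasi-reversible pairs satisfy*
$$\lim_{n\to\infty}n^{2/3}\left(1\mp\rho^{\pm(n)}\right)=\frac12\left(\frac{2\pi\kappa_\pm}{3}\right)^{2/3}.$$
*If $\kappa_\pm>0$, the same limit is attained by pairs with at most $5n$ transitions and no simultaneous events.*

With the thinning of Section 5, every $\rho\in(-1,1)$ is thus realized exactly, for any two rates. If $\kappa>0$, the least order of a quasi-reversible pair with $\rho=s(1-\varepsilon)$ is asymptotic to
$$\frac{\pi\kappa}{3\sqrt2}\,\varepsilon^{-3/2}\qquad(\varepsilon\to0).$$
For equal rates and negative correlation this is about $2.96\,\varepsilon^{-3/2}$.

The following informal account may help in reading the proof. The processes $a(N_1(t)-\lambda_1t)$ and $b(N_2(t)-\lambda_2t)$ have equal variances, but their third cumulants are $at$ and $bt$. Under (2), this mismatch can be hidden only by spreading the level over a wide range, and a wide range needs many phases. If the level has approximate density $p$, the two effects add up to
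$$\sigma^2\approx\frac{(a-b)^2}{36}\int\frac{p'^2}{p}+\frac{|v|}{n}\left(\int\sqrt p\right)^2.$$
Minimizing this expression is equivalent to finding the sharp Nash inequality for $\sqrt p$. The minimizer is a dilation of
$$\omega_*(x)=\frac{1+\cos x}{\sqrt{3\pi}}\ \text{ for }|x|\le\pi,\qquad\omega_*(x)=0\ \text{ otherwise},\tag{8}$$
with width of order $n^{1/3}$. The lower bound in Appendix D assumes no smoothness and no structure beyond (2).

## 7 Beyond Two Streams

A marked MAP with $r$ streams has marks $\chi_1,\dots,\chi_r$. If every stream is Poisson, the coefficients (1) form its long-run correlation matrix. Quasi-reversible pairs can serve as building blocks for such models.

**Theorem 5.** *Let $\lambda_1,\dots,\lambda_r>0$, and let $\boldsymbol C$ be a positive definite $r\times r$ correlation matrix. There is a marked MAP of finite order whose $k$th stream is a Poisson process with rate $\lambda_k$ and whose long-run correlation matrix is $\boldsymbol C$.*

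## 8 Examples

### 8.1 A Small Pair in Closed Form

Let $\lambda_1=\lambda_2=1$ and $s=-1$. Unmarked transitions lead from $i<n$ to $i+1$ at rate $n$. Stream 1 leads from every phase to phase $1$ at rate $1$. Stream 2 leads from phase $n$ to each of the $n$ phases at rate $1$.

The uniform vector is stationary and (2) holds. The levels $y_i=-(1+1/n)^{i-1}$ solve (3), and (5) gives
$$\rho=2-\left(1+\frac1n\right)^n .$$

| $n$ | 2 | 3 | 5 | 10 | 18 |
|---|---|---|---|---|---|
| $\rho$ | $-0.2500$ | $-0.3704$ | $-0.4883$ | $-0.5937$ | $-0.6464$ |

So 18 phases suffice to pass $1-\pi^2/6\approx-0.6449$. The levels of this family stay in a bounded interval, and its coefficients converge only to $2-e$.

### 8.2 A Queue with Correlated Arrival and Service Streams

Fix a quasi-reversible pair with unit rates and coefficient $\rho$. Each event of stream 1 brings a customer with probability $U<1$. Each event of stream 2 removes a customer if one is present, with arrivals handled first. Taken separately, both streams are those of an M/M/1 queue. The population $Z$ and the phase form a quasi-birth-death process with negative drift, so the stationary population has a geometrically bounded tail.

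A standard drift argument gives its mean in heavy traffic (compare [2]). Solve $\boldsymbol Q\boldsymbol h=\boldsymbol D_2\mathbf 1-\mathbf 1$. Then $Z_t+\boldsymbol h(X_t)$ is the sum of a martingale with variance rate $1+U-2U\rho$, the drift $-(1-U)t$, and the number of unused service opportunities. These occur at rate $1-U$ and only when $Z=0$. Stationarity of $(Z+\boldsymbol h(X))^2$ gives $2(1-U)E(Z)=1+U-2U\rho+O(1-U)$, so
$$E(Z)=\frac{1-\rho}{1-U}+O(1)\qquad(U\to1).$$
By Theorem 4, dependence between the two streams can multiply the heavy traffic population of the M/M/1 queue by any factor in $(0,2)$.

## 9 Conclusions

Finite Markov chains can generate exact Poisson streams with any positive definite long-run correlation matrix. For two streams in quasi-reversible form, we have determined the asymptotic number of phases needed near the extreme coefficients, including the constant.

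A stream can also be Poisson without satisfying either condition in (2). For general Poisson pairs with $\kappa>0$, Theorems 2 and 4 place the best distance from the extreme coefficient between the orders $n^{-1}$ and $n^{-2/3}$, and we do not know the true order. The values $\rho^{\pm(n)}$ for finite $n$ and the least order in Theorem 5 are also open.

## Appendix A: Proof of Theorem 1

Equation (3) reads $\boldsymbol Q\boldsymbol y=v\mathbf 1+a\boldsymbol D_1\mathbf 1-b\boldsymbol D_2\mathbf 1$. The right side has mean zero under $\boldsymbol\phi$. By irreducibility, a solution exists and is unique up to a constant.

Put $V_t=aN_1(t)-bN_2(t)+vt$ and $W_t=y_{X_t}-y_{X_0}-V_t$. The process $W$ jumps by $w_e$ at transition $e$ and has slope $-v$ in between. By (3) it is a martingale, so $E(W_t^2)=t\sigma^2$. Since $V+W$ is bounded, $E(V_t^2)/t\to\sigma^2$. The Poisson marginals give $E(V_t^2)=2t-2ab\operatorname{Cov}(N_1(t),N_2(t))$. This proves the existence of (1) and equation (4).

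If $\boldsymbol D_1\mathbf 1=\lambda_1\mathbf 1$, then $M_t=a(N_1(t)-\lambda_1t)$ is also a martingale, and $E(M_tW_t)=ta\sum_{\chi_1(e)=1}\nu_ew_e$. On the other hand,
$$E(M_tW_t)=-E(M_tV_t)+O(\sqrt t)=-t(1-s\rho)+o(t).$$
This proves (5). ∎

## Appendix B: Proof of Theorem 2

Write $\sigma^2=\sigma_0^2+\sigma_1^2$, where $\sigma_0^2$ collects the unmarked transitions in (4) and $\sigma_1^2$ the marked ones. Let $\Lambda=\lambda_1+\lambda_2$. The marked flows sum to at most $\Lambda$, so
$$\sum_{e\text{ marked}}\nu_e|w_e|\le\sqrt\Lambda\,\sigma_1.\tag{9}$$

Let $I_{\alpha,\beta}(x)=1\{x<\beta\}-1\{x<\alpha\}$ be the signed indicator of the interval from $\alpha$ to $\beta$. By stationarity, the total net flow across any point $x$ is zero. The net unmarked flow is therefore
$$J:=\sum_{e\text{ unmarked}}\nu_eI_{y_{e^-},y_{e^+}}=-\sum_{e\text{ marked}}\nu_eI_{y_{e^-},y_{e^+}},\tag{10}$$
and $|J|\le\Lambda$.

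The distinct levels bound at most $n-1$ gaps, of lengths $d_i$. The function $J$ has a constant value $J_i$ on each gap and vanishes outside the gaps. For unmarked $e$, the number $w_e^2$ is at least the sum of $d_i^2$ over the gaps crossed by $e$. Hence $\sum_i|J_i|d_i^2\le\sigma_0^2$, and Cauchy–Schwarz gives
$$\left(\int\sqrt{|J|}\right)^2\le(n-1)\sigma_0^2 .\tag{11}$$

Summing (3) over $i$ yields $v=\int J+\sum_{e\text{ marked}}\nu_ew_e$. Consequently
$$|v|\le\sqrt\Lambda\left(\sqrt{n-1}\,\sigma_0+\sigma_1\right)\le\sqrt{\Lambda n}\,\sigma .$$
The theorem follows from (4) and $v^2=(\sqrt{\lambda_1}-s\sqrt{\lambda_2})^2$. ∎

## Appendix C: Proof of Theorem 3

Let $m=m(j,z)$. On each gap between $y_j$ and $y_m$, the two entries of $\Phi_{j,z}$ differ by one in favor of the direction toward $z$. So $\Phi_{j,z}$ carries one unit of net flow from $j$ to $m$.

Each term of the first sum in (6) thus balances the corresponding transition of stream 2. Each subtracted term balances the corresponding transition of stream 1. Hence $\boldsymbol\phi$ is stationary. Positivity of $\Phi$ gives irreducibility, and (2) holds by the choice of the marked flows.

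The definition of $\Phi_{j,z}$ also gives
$$\sum_{i'}\Phi_{j,z}(i,i')(y_{i'}-y_i)=(z-y_j)1\{i=j\}-(z-y_m)1\{i=m\}.$$
Put $T_i=\lambda_2\sum_{j:\,m(j,y_j+b)=i}\boldsymbol\phi(j)(y_j+b-y_i)$. The left side of (3) has three parts:

- the unmarked transitions contribute $\lambda_2\boldsymbol\phi(i)b-T_i-\lambda_1\boldsymbol\phi(i)c_i$,
- stream 2 contributes $T_i$,
- stream 1 contributes $\lambda_1\boldsymbol\phi(i)(c_i-a)$.

Their sum is $v\boldsymbol\phi(i)$, so the prescribed levels are those of Theorem 1. Now (5) gives $s\rho=1+a\lambda_1\sum_i\boldsymbol\phi(i)(c_i-a)$, which is (7). ∎

## Appendix D: Proof of Theorem 4

The case $\kappa=0$ was settled in Section 2. Let $\kappa>0$, so that $a\ne b$ and $v\neq0$. By (4), we have to show that the infimum of $n\sigma^3$ over quasi-reversible pairs of order at most $n$ tends to $2\pi\kappa/3$.

### D.1 Lower Bound

Take quasi-reversible pairs of order at most $n$, along a sequence $n\to\infty$. Only subsequences with bounded $n\sigma^3$ matter, so we may assume $\sigma\to0$. Let $Y=y_{X_0}$ have law $\mu$. We keep the notation of Appendix B.

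**Step 1: an inequality for the level.** Put $z_e=y_{e^-}+a\chi_1(e)$, so that $z_e+w_e=y_{e^+}+b\chi_2(e)$. Let $g$ be bounded and Lipschitz, and let $f''=g$. The two conditions in (2) give
$$\sum_e\nu_e[f(z_e)-f(y_{e^-})]=\lambda_1E[f(Y+a)-f(Y)],$$
$$\sum_e\nu_e[f(z_e+w_e)-f(y_{e^+})]=\lambda_2E[f(Y+b)-f(Y)].$$
Stationarity gives $\sum_e\nu_e[f(y_{e^+})-f(y_{e^-})]=0$, and (3) gives $\sum_e\nu_ew_ef'(y_{e^-})=vEf'(Y)$. We combine these four identities with Taylor's formula
$$f(y+c)-f(y)-cf'(y)=c^2\int_0^1(1-u)g(y+cu)\,du$$
for $c=a$ and $c=b$. The result is
$$\begin{aligned}E\int_0^1(1-u)[g(Y+bu)-g(Y+au)]\,du={}&\sum_e\nu_ew_e[f'(z_e)-f'(y_{e^-})]\\&+\sum_e\nu_e[f(z_e+w_e)-f(z_e)-w_ef'(z_e)].\end{aligned}$$

Define
$$k=\frac6{b-a}\int_0^1(1-u)I_{au,bu}\,du,\qquad p=\mu*k .$$
Then $k$ is a bounded probability density with compact support, and the left side above equals $\frac{b-a}6\int g'p$.

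Only stream 1 contributes to the first sum on the right. By Cauchy–Schwarz and (2), its absolute value is at most $\sigma_1(\lambda_1E[(f'(Y+a)-f'(Y))^2])^{1/2}$. Applying Jensen's inequality to this bound and Taylor's formula to the second sum, we obtain
$$\frac{|a-b|}6\left|\int g'p\right|\le\sigma_1\left(E\int_0^1g(Y+au)^2du\right)^{1/2}+\frac{\sigma^2}2\|g\|_\infty .\tag{12}$$

Since $\sigma\le2$, this implies $|\int g'p|\le C\sigma\|g\|_\infty$ with $C=12/|a-b|$. First take for $g$ the primitive of the indicator of a bounded interval. Then take $g(x)=\int_x^{x+h}\gamma$ for measurable $\gamma$ with $|\gamma|\le1$. These two choices give
$$\|p\|_\infty\le C\sigma,\qquad\|p(\cdot-h)-p\|_1\le C\sigma|h|.\tag{13}$$

**Step 2: the net unmarked flow is close to $vp$.** For $\tau\ne0$,
$$\int e^{\mathrm i\tau x}k(x)\,dx=\frac{6(\psi(b\tau)-\psi(a\tau))}{\mathrm i\tau(b-a)},\qquad\psi(x)=\frac{1+\mathrm ix-e^{\mathrm ix}}{x^2}.$$
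The function $|\psi|^2=(x^2+2-2\cos x-2x\sin x)/x^4$ is even, and its derivative is
$$-4x^{-5}\left(x\cos\tfrac x2-2\sin\tfrac x2\right)^2 .$$
So $|\psi(x)|$ decreases strictly in $|x|$. Moreover, $\operatorname{Im}\psi(x)=(x-\sin x)/x^2$ has the sign of $x$. Hence $\psi$ is injective, and the Fourier transform of $k$ has no real zero.

Wiener's theorem [15, Chapter 9] states that the translates of an integrable function whose Fourier transform has no real zero span a dense subspace of $L^1(\mathbb R)$. Given $\ell\in L^1$ and $\eta>0$, choose a finite sum $\sum_j\beta_jk(\cdot-h_j)$ within $\eta$ of $\ell$. By (13),
$$\Big\|\mu*\ell-p\int\ell\Big\|_1\le2\eta+C\sigma\sum_j|\beta_jh_j| .$$
The left side therefore tends to zero for every fixed $\ell$.

Now insert
$$I_{y_{e^-},y_{e^+}}=I_{y_{e^-},z_e}+I_{z_e,z_e+w_e}-I_{y_{e^+},z_e+w_e}$$
into the last sum in (10). By (2),
$$J=\mu*(\lambda_2I_{0,b}-\lambda_1I_{0,a})-\sum_{e\text{ marked}}\nu_eI_{z_e,z_e+w_e}.$$
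The function in parentheses has integral $v$. By (9), the last sum has $L^1$ norm at most $\sqrt\Lambda\sigma$. Thus
$$\|J/v-p\|_1\to0.\tag{14}$$

**Step 3: the test function.** Let $F_*$ be the distribution function of the density $\omega_*^2$ from (8). Define $G_*$ on $(0,1)$ by $G_*(F_*(x))=\tan(x/2)$. Then $G_*(\tfrac12)=0$ and $G_*'(F_*(x))=3\pi(1+\cos x)^{-3}$. Substitution gives
$$\int_0^1G_*^2=\frac13,\qquad\left(\int_0^1(G_*')^{1/3}\right)^3=\frac{8\pi}9 .$$
Fix $M>0$ and put $G(u)=\int_{1/2}^u\min(G_*',M)$. This function is increasing and $C^1$ on $[0,1]$, and $|G|\le|G_*|$. Write $\Gamma_M=\int_0^1(G')^{1/3}$.

Let $F$ be the distribution function of $p$, and take $g=G\circ F$ in (12). By (13), $\|g'\|_\infty=O(\sigma)$. As $k$ has compact support,
$$E\int_0^1g(Y+au)^2du=\int g^2p+O(\sigma)\le\frac13+O(\sigma).$$
So (12) becomes
$$\int p^2G'(F)\le\frac6{|a-b|}\left(\frac{\sigma_1}{\sqrt3}+O(\sigma^2)\right).\tag{15}$$

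Put $\tilde p=\min(p,|J/v|)$. By (14), $\int\tilde p\,G'(F)^{1/3}\to\Gamma_M$. Also $\tilde p\le p^{2/3}|J/v|^{1/3}$. Hölder's inequality, (11) and (15) now give
$$\Gamma_M^3-o(1)\le\left(\int p^2G'(F)\right)\left(\int\sqrt{|J/v|}\right)^2\le\frac{6n}\kappa\left(\frac{\sigma_1\sigma_0^2}{\sqrt3}+O(\sigma^4)\right).$$
Since $\sigma_0^2+\sigma_1^2=\sigma^2$, we have $\sigma_1\sigma_0^2\le2\sigma^3/(3\sqrt3)$. Hence $\liminf n\sigma^3\ge\frac34\kappa\Gamma_M^3$. Letting $M\to\infty$ gives $\liminf n\sigma^3\ge2\pi\kappa/3$.

### D.2 Upper Bound

**Step 1: the parameters.** Fix $\eta>0$ and a smooth, positive, even function $\omega$ with $\int\omega^2=1$ that equals a multiple of $e^{-|x|}$ for large $|x|$. All ratios $\omega^{(j)}/\omega$ are then bounded. Put
$$S=\int\omega,\qquad A=\frac{(a-b)^2}9\int\omega'^2,\qquad\delta=\frac{2A}{|v|S},$$
and define $K$ by $n=(1+\eta)K^3S/\delta$. We use the functions
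$$p(y)=\frac{\omega(y/K)^2}K,\qquad d(y)=\frac\delta{K^2\omega(y/K)},\qquad\theta=\theta_1+\theta_2,$$
where
$$\theta_1=\frac{a-b}6\,\frac{p'}p,\qquad\theta_2=-\frac{\theta_1^2}2+\frac{(a-b)^2}{24}\,\frac{p''}p-\frac{(1+\eta)|v|}2\,d .\tag{16}$$

For large $K$, define $R>0$ by $\omega(R/K)=K^{-3/2}$, and let $L=6a+2|b|$. Start with $y_1=-R-L$, put $y_{i+1}=y_i+d(y_i)$, and stop at the first level above $R+L$. Uniformly on $|y|\le R+L+1$ and for each fixed $j\ge0$,
$$\begin{gathered}K^{-2}=O(d),\qquad d=O(K^{-1/2}),\qquad p^{(j)}=O(K^{-j}p),\\ \theta_1^{(j)}=O(K^{-1-j}),\qquad\theta_2^{(j)}=O(K^{-j}d).\end{gathered}\tag{17}$$
Over bounded distances, $p$ and $d$ change by factors $1+O(1/K)$. The number of levels is therefore at most $(1+o(1))\int dy/d(y)=(1+o(1))K^3S/\delta$, which is below $n$ for large $n$.

The midpoints of the gaps divide the real line into cells, one for each level. Let $\boldsymbol\phi(j)$ be the integral of $p$ over the cell of $y_j$. Put $c(y)=a(1+\theta(y))$. Let $c_j=c(y_j)$ if $|y_j|\le R$, and $c_j=0$ otherwise. For large $K$ we have $0<c\le2a$ on the range of the grid, so $y_j+c_j$ stays in that range. Let row $j$ of $\boldsymbol P$ be the distribution with mean $y_j+c_j$ on the two ends of a gap containing this point.

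**Step 2: positivity of (6).** Consider gap $i$, with midpoint $t$. Let $x=t+\xi$ be one of its ends, so $|\xi|=d_i/2$. The entry of $\Phi$ that leaves $x$ across this gap equals $(B_2-B_1)/d_i$, where
$$B_2=\lambda_2{\sum_j}'\boldsymbol\phi(j)|y_j+b-x|,\qquad B_1=\lambda_1\sum_{j\le i}\boldsymbol\phi(j)(y_j+c_j-x)^+ .$$
The primed sum runs over those $j$ for which the gap lies between $y_j$ and $y_j+b$. The formula for $B_1$ uses that $(\cdot-x)^+$ is linear on every gap.

For large $K$ we have $d_i<|b|$. The term $j=i$ or $j=i+1$, according to the sign of $b$, then shows that $B_2>0$. If $|t|>R+3a$, then $B_1=0$ and the entry is positive.

Now let $|t|\le R+3a$. Replacing every $c_j$ by $c(y_j)$ gives a sum $\bar B_1\ge B_1$. Neither $B_2$ nor $\bar B_1$ involves the two unbounded cells. Below, functions without an argument are evaluated at $t$, and all error terms are uniform in $i$. We claim that
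$$B_2=\lambda_2\int_{s(t-y)\ge0}p(y)\big(s(y+b-x)\big)^+dy+o(pd),$$
$$\bar B_1=\lambda_1\int_{y\le t}p(y)\big(y+c(y)-x\big)^+dy+o(pd).$$

To see this, note that $t$ is a cell boundary and that $O(1/d)$ cells contribute. In each integrand, the factor multiplying $p(y)$ has a single kink. There are $O(1)$ cells within distance $2d$ of the kink, and each causes an error $O(pd^2)$. These cells also account for the nonzero terms omitted from the primed sum.

On every other contributing cell, the factor has slope $\pm1+o(1)$ with a fixed sign, and $p(y)=(1+o(1))p$. Moreover,
$$\int_{\text{cell }j}(y-y_j)\,dy=\frac{d_j^2-d_{j-1}^2}8=o(d^2).$$
Each such cell causes an error $o(pd^2)$, which proves the claim.

For $x$ in the gap, the two integral terms have derivatives $-(1+o(1))p/b$ and $-(1+o(1))p/a$ with respect to $x$. We may thus replace $x$ by $t$ and add a linear correction. Substituting $y=t-bu$ in the first integral and using (17) gives
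$$\begin{aligned}B_2&=\int_0^1(1-u)p(t-bu)\,du-\frac{\xi p}b+o(pd)\\&=\frac p2-\frac{bp'}6+\frac{b^2p''}{24}-\frac{\xi p}b+o(pd).\end{aligned}$$
Substituting $y=t-au$ in the second gives
$$\begin{aligned}\bar B_1&=\int_0^\infty\left(p-aup'+\tfrac12a^2u^2p''\right)\big(1+\theta-(1+a\theta')u\big)^+du-\frac{\xi p}a+o(pd)\\&=\frac{(1+\theta)^2p}{2(1+a\theta')}-\frac{a(1+\theta)^3p'}{6(1+a\theta')^2}+\frac{a^2(1+\theta)^4p''}{24(1+a\theta')^3}-\frac{\xi p}a+o(pd)\\&=\frac p2+\theta p+\frac{\theta_1^2p}2-\frac a2(\theta_1p)'-\frac{ap'}6+\frac{a^2p''}{24}-\frac{\xi p}a+o(pd).\end{aligned}$$
Since $\theta_1p=(a-b)p'/6$, subtraction and (16) yield
$$\begin{aligned}B_2-\bar B_1&=-\theta_2p-\frac{\theta_1^2p}2+\frac{(a-b)^2}{24}p''-\xi vp+o(pd)\\&=\frac{(1+\eta)|v|}2pd-\xi vp+o(pd)\ \ge\ \left(\frac{\eta|v|}2-o(1)\right)pd .\end{aligned}$$
This is positive for large $K$, so Theorem 3 applies. The resulting pair has at most $2n$ transitions of stream 1, $n$ of stream 2 and $2n$ unmarked ones. No transition carries both marks.

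**Step 3: the coefficient.** The cells with $|y_j|>R$ have total mass $O(K^{-3})$, and the integral of $|\theta|p$ over them is $o(K^{-2})$. On the remaining cells $\theta'=o(1)$ uniformly. Replacing $\theta(y_j)$ by $\theta(y)$ there causes a total error $o(\int pd)$, where $\int pd=\delta S/K^2$.

We have $\int p'=\int p''=0$ and $\int\theta_1^2p=A/K^2$. So (4) and (7) give
$$\sigma^2=-2\int\theta p+o(K^{-2})=\frac{A+(1+\eta)|v|\delta S+o(1)}{K^2}=\frac{(3+2\eta)A+o(1)}{K^2}.$$
By the definition of $K$,
$$n\sigma^3\to(1+\eta)(3+2\eta)^{3/2}\,\frac\kappa6\,S^2\|\omega'\|_2 .$$

Finally, admissible functions $\omega$ approximate $\omega_*$ in $L^1$ and in $H^1$. To obtain them, mollify $\omega_*$ with an even kernel of compact support, add a small multiple of a fixed admissible function, and normalize. For $\omega_*$ we have $S^2=4\pi/3$ and $\|\omega_*'\|_2=1/\sqrt3$. As $\omega\to\omega_*$ and $\eta\to0$, the last limit tends to $2\pi\kappa/3$. A diagonal choice of $\omega$ and $\eta$ completes the proof. ∎

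## Appendix E: Proof of Theorem 5

Let $\mathcal C$ be the set of long-run correlation matrices of marked MAPs of finite order whose streams are Poisson with the given rates.

*The set $\mathcal C$ is convex.* Take two such models, multiply all their rates by $\beta$ and $1-\beta$ respectively, run them independently, and superpose corresponding streams. The new streams are Poisson with the given rates, and the correlation matrix is the convex combination with weights $\beta$ and $1-\beta$.

*Every correlation matrix lies in the closure of $\mathcal C$.* Write its entries as $\sum_l\gamma_{jl}\gamma_{kl}$, with $\sum_l\gamma_{kl}^2=1$. Let $Z_1,\dots,Z_r$ be independent Poisson processes with rate $1$. For each $\gamma_{kl}\ne0$, Theorem 4 and thinning provide a quasi-reversible pair with rates $1$ and $\lambda_k\gamma_{kl}^2$ and with coefficient $(1-\varepsilon)\operatorname{sgn}\gamma_{kl}$.

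The transitions of its first stream have total rate $1$ in every phase, so we can let the events of $Z_l$ trigger them. All other random choices are made independently. Call its second stream $N_{kl}$.

The pairs with a common index $l$ form a finite chain. We restrict it to a closed communicating class and start it in its stationary law. Each pair evolves autonomously and has a unique stationary vector, so it keeps its original law. The chains for different $l$ are independent. Hence their product is irreducible, and $N_k=\sum_lN_{kl}$ is a Poisson process with rate $\lambda_k$.

Let a tilde denote a count at time $t$, standardized to mean $0$ and variance $1$. Then $\tilde N_k=\sum_l|\gamma_{kl}|\tilde N_{kl}$, and independence over $l$ gives
$$\lim_{t\to\infty}E\Big(\tilde N_k-\sum_l\gamma_{kl}\tilde Z_l\Big)^2=2\varepsilon .$$
As $\varepsilon\to0$, the long-run correlation matrix tends to the prescribed one.

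A convex set in finite dimension contains the relative interior of its closure. Every positive definite correlation matrix lies in the relative interior of the set of correlation matrices, so $\boldsymbol C\in\mathcal C$. ∎
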